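# STABLE MATCHING OF SCENARIOS: THE RISK OF EMPIRICAL CUTOFFS AND THE SIZE OF THE CORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applicants with ranked lists and option-specific scores compete for options of limited capacity. The stable matching that is best for the options is described by one empirical cutoff per option. The risk of a cutoff is the probability that a new applicant would claim a seat at that option. Suppose that the applicants are independent and identically distributed, have complete lists and atomless scores, and are at least as many as the seats. We prove that the risks then have exactly a Dirichlet distribution, whatever the joint law of lists and scores. We also prove a counterpart for any fixed pool of applicants without tied scores: deleting applicants independently at a common rate has the same effect on the cutoffs as adding independent negative binomial numbers of seats. This gives a bound on the core that requires no model of preferences. If the other applicants are absent independently with probability $\eta$, an applicant who lists $L$ options, each with at least $\bar q$ seats, has more than one stable assignment with probability at most $3\sqrt{L/(\eta\bar q)}$, however many options there are. For $\eta=1/2$ and $2\le L\le\bar q$, this order cannot be improved.

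**Key words.** scenario approach, stable matching, distribution-free results, Dirichlet distribution, core convergence

**AMS subject classifications.** 90C15, 91B68, 62G15, 60C05

## 1. Introduction

This paper studies a sample-based program in which many thresholds must be set jointly. There are $K$ *options*, and option $k$ has $q_k\ge1$ seats. We write $q=(q_1,\dots,q_K)$ and $|q|=\sum_{k=1}^K q_k$. An *applicant*, or scenario, $\delta$ consists of a *list* of some of the options in order of preference, and of a *score* $f_k(\delta)>0$ at each listed option $k$. A vector of cutoffs $c\in\mathbb R^K$ sends $\delta$ to

$$a(c,\delta)=\text{the first option } k \text{ on the list of }\delta\text{ such that } f_k(\delta)\ge c_k,$$

with $a(c,\delta)=0$ if there is none. For a set $S$ of applicants, $n_k(c;S)$ is the number of its members sent to $k$, and $n(c;S)$ is the vector of these $K$ counts. Given $S=\{\delta^{(1)},\dots,\delta^{(N)}\}$, we consider the program

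$$\max_{c\in[0,\infty)^K}\ \sum_{k=1}^K c_k\qquad\text{subject to }\ n_k(c;S)\ge q_k\ \text{ whenever } c_k>0. \tag{1}$$

Program (1) is the college admissions problem of Gale and Shapley [9], which underlies school choice and centralized university admission. A *matching* assigns each applicant to a listed option or to $0$, respecting the capacities. It is *stable* if every option that an applicant prefers to its own assignment is filled with applicants of higher score. The stable matchings form the *core*. When scores are not tied, (1) has a unique solution $c^*$, and $a(c^*,\cdot)$ is the stable matching that is best for the options and worst for every applicant; see section 5.1.

**DEFINITION 1 (empirical cutoff).** *The $k$th empirical cutoff is the component $c_k^*$ of the solution $c^*=c^*(q;S)$ of (1). It is the lowest score admitted to option $k$ if that option is full, and $0$ otherwise.*

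**DEFINITION 2 (risk).** *If applicants are drawn from a distribution $\mathbb P$, let $R_k(c)=\mathbb P\{\delta: a(c,\delta)=k\}$ for $k=0,\dots,K$, and write $R_k=R_k(c^*)$. For $k\ge1$, $R_k$ is the risk of the $k$th empirical cutoff.*

A newcomer who clears a cutoff upsets the stability of the matching, and $R_k$ is the probability that the seat it then claims is at option $k$. Equivalently, $R_k$ is the true demand for $k$ at the cutoffs computed from the sample. We ask how the random vector $(R_0,\dots,R_K)$ is distributed.

For convex scenario programs, Campi and Garatti [5] showed that the probability of constraint violation has a Beta distribution in the fully supported case. Carè, Garatti, and Campi [6] showed that, in nondegenerate convex min-max programs with $d$ variables, the risks of the empirical costs from the $(d+1)$th on have an ordered Dirichlet distribution. Later work treats games [17] and abstract boundary structures [4]. These results concern one violation event, or nested levels of one cost. The $K$ events in Definition 2 are coupled differently: an applicant turned away by one option displaces someone at another, and such chains can run through the whole market and return to their origin.

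In matching theory, finite-sample formulas are known for special models, such as uniformly random preferences [18]. For general $\mathbb P$, Azevedo and Leshno [3] study the limit of a continuum of applicants and a fixed number of options. Arnosti [1] proposes an approximation to the finite market that retains the randomness of the cutoffs.

A central question in that theory is why cores are so small in practice, as Roth and Peranson [20] observed. The core is known to be small when short lists are drawn from a common popularity distribution [12, 14], and when preferences are uniformly random and the market is unbalanced [2]. In the continuum it is a singleton under full support, or under a regularity condition for generic capacities [3]. On the other hand, localized preferences can produce large cores [19].

We prove three things.

1. For independent and identically distributed (i.i.d.) applicants with complete lists, atomless scores, and $N\ge|q|$, the risks are exactly Dirichlet distributed. The cutoffs of the finite market are therefore, in law, those of the continuum market with Dirichlet capacities.
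2. For any fixed pool without ties and with arbitrary lists, independent absences at a common rate act on the cutoffs exactly as independent random increases of the capacities.
3. For such a pool and a fixed absence rate, the core is small whenever capacities are large compared with the length of the lists. Preferences and scores may be chosen by an adversary. A matching lower bound, proved for absence rate $1/2$, shows that the condition on capacities cannot be weakened.

To our knowledge, neither the exact laws nor a small-core bound that is uniform over all preferences and all numbers of options was known.

The proof of the first result follows the method of [6], in which moments are computed by counting partitions of an enlarged sample. The closest results that we know outside the scenario approach concern the minimization of a total assignment cost. For that problem, Xu [23] expresses the expected optimal cost as an average over Dirichlet capacities, Mordant [16] describes dual prices through rooted trees, and Loho and Smith [15] establish bijections with lattice points of the kind seen in section 4. Stable matchings have no such total cost, and our arguments do not use linear programming duality.

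**1.1. Structure of the paper.** The theorems are stated in section 2 and discussed in section 3. An example is worked out in section 4. Section 5 contains all proofs.

## 2. The risk of empirical cutoffs: Theoretical results

A set of applicants has *no ties* if no two of them have the same score at an option that both list. For random applicants, this holds almost surely under the following condition.

*Assumption 1 (atomless scores).* For all $k$ and $t$, $\mathbb P\{\delta\text{ lists }k\text{ and }f_k(\delta)=t\}=0$.

The scores of an applicant may depend on each other, and on its list, in any way. A list is *complete* if it contains all $K$ options. The Dirichlet distribution $\mathrm{Dir}(q_0,\dots,q_K)$ has density proportional to $\prod_k w_k^{q_k-1}$ on the simplex $\{w\ge0:\sum_{k=0}^K w_k=1\}$.

**THEOREM 1.** *Let $\delta^{(1)},\dots,\delta^{(N)}$ be i.i.d. with complete lists, let Assumption 1 hold, and let $N\ge|q|$. Put $q_0=N+1-|q|$. Then*

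$$(R_0,R_1,\dots,R_K)\sim\mathrm{Dir}(q_0,q_1,\dots,q_K). \tag{2}$$

*Proof.* See section 5.2. ∎

In particular, $R_k\sim\mathrm{Beta}(q_k,N+1-q_k)$. This is the law that $R_k$ would have if $k$ were the only option.

Theorem 1 also determines the law of the cutoffs themselves. Write $R(c)=(R_1(c),\dots,R_K(c))$. Solving $R(c)=w$ means clearing the continuum market with capacities $w$.

**COROLLARY 1.** *Under the assumptions of Theorem 1, let $(W_0,W)\sim\mathrm{Dir}(q_0,q)$. Almost surely, $R(c)=W$ has exactly one solution $R^{-1}(W)$ in $[0,\infty)^K$, and*

$$c^*\ \overset{d}{=}\ R^{-1}(W).$$

*If a given applicant $z$ joins the $N$ sampled ones, its assignment in the applicant-optimal stable matching is distributed as $a(R^{-1}(W),z)$.*

*Proof.* See section 5.2. ∎

The next theorem has no distribution $\mathbb P$ and no condition on the lists or on the number of applicants. Fix $\eta\in(0,1)$ and put $\theta=1-\eta$. The negative binomial law with parameter $s\ge1$ is

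$$\pi_s(x)=\binom{s+x-1}{x}\theta^s\eta^x,\qquad x=0,1,2,\dots.$$

**THEOREM 2.** *Let $Z$ be any finite set of applicants with no ties. Let $S$ be obtained from $Z$ by making each applicant absent independently with probability $\eta$. On an enlarged probability space there are independent $X_k\sim\pi_{q_k}$, $k=1,\dots,K$, such that*

$$c^*(q;S)=c^*(q+X;Z)\qquad\text{almost surely}. \tag{3}$$

*For every option $k$ that is full, $X_k$ is the number of absent applicants that these cutoffs send to $k$.*

*Proof.* See section 5.3. ∎

A *Poisson sample* consists of a Poisson number, with mean $\lambda$, of i.i.d. applicants.

**COROLLARY 2.** *For a Poisson sample satisfying Assumption 1, with arbitrary lists, there are independent $G_k\sim\mathrm{Gamma}(q_k,1)$ on an enlarged probability space such that $\lambda R_k\le G_k$ for $k=1,\dots,K$, with equality whenever option $k$ is full.*

*Proof.* See section 5.3. ∎

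We turn to the core. The *stable assignments* of an applicant are the outcomes that it receives in the various stable matchings.

**THEOREM 3.** *Let $Z$ be any finite set of applicants with no ties. Suppose that $z\in Z$ is present and that the others are absent independently with probability $\eta$. Let $k_1,\dots,k_L$ be the first $L$ options on the list of $z$. The probability that $z$ has more than one stable assignment, the best of which is among $k_1,\dots,k_L$, is at most*

$$3\left(\frac1\eta\sum_{j=1}^L\frac1{q_{k_j}}\right)^{1/2}. \tag{4}$$

*The same bound holds with $\eta=1$ if $z$ competes instead with a Poisson sample satisfying Assumption 1.*

*Proof.* See section 5.4. ∎

When $L$ is the length of the whole list, (4) simply bounds the probability that $z$ has more than one stable assignment. Hence, if all lists have length at most $L$ and all capacities are at least $\bar q$, the expected number of such applicants is at most $3|Z|\sqrt{L/(\eta\bar q)}$.

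**THEOREM 4.** *There is an absolute constant $\kappa>0$ with the following property. For all integers $L\ge2$ and $\bar q\ge1$, there is a market with all capacities equal to $\bar q$, and a pool $Z$ with no ties and lists of length at most $L$, in which, for $\eta=1/2$, the expected number of present applicants with more than one stable assignment is at least*

$$\kappa\,|Z|\min\{1,\sqrt{L/\bar q}\}.$$

*Proof.* See section 5.5. ∎

For $\eta=1/2$ and $L\ge 2$, the worst-case expected fraction of such applicants therefore tends to zero if and only if $L/\bar q\to0$.

## 3. Practical use of the results and discussion

**3.1. Connection with order statistics and with min-max optimization.** Suppose that every applicant has the list $(1,\dots,K)$. Then $c_1^*$ is the $q_1$th largest value of $f_1$, $c_2^*$ is the $q_2$th largest value of $f_2$ among the remaining applicants, and so on. In this case (2) is Tukey's theorem on statistically equivalent blocks [21]. If the score functions also coincide, it is the law of order statistics used by Wilks [22]. Those results are proved by making one cut at a time. When each applicant ranks the options in its own way, no cut can in general be made before the others.

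The applicants may also depend on a design that is optimized on the same sample. Let $g(x,\delta)$ be convex and continuous in $x$ on a convex subset of $\mathbb R^d$. Suppose that $\max_i g(x,\delta^{(i)})$ has a unique minimizer $x^*$ for every sample. Let the lists be complete, let lists and scores depend measurably on $x$, and evaluate them at $x^*$. Suppose finally that, almost surely for every sample size above $d+1$, the $(d+1)$th largest cost at $x^*$ exceeds the $(d+2)$th, and the scenarios other than the $d+1$ costliest have no ties.

**COROLLARY 3.** *In this setting, take $N\ge d+1+|q|$ i.i.d. scenarios, set aside the $d+1$ costliest, and solve (1) on the rest. Let $V$ be the probability that a new cost exceeds the $(d+1)$th largest sampled cost. Let $R_k'$ be the probability that it does not and that the new scenario is sent to $k$. Then*

$$(V,R_0',R_1',\dots,R_K')\sim\mathrm{Dir}(d+1,\ N-d-|q|,\ q_1,\dots,q_K).$$

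*Proof.* See section 5.2. ∎

Theorem 1 of [6] is the case of a common list, $K=N-d-1$, $q_k=1$, and all scores equal to $e^{g}$.

**3.2. Reusing the cutoffs.** Under the assumptions of Theorem 1, $\Pr\{R_k>t\}=\Pr\{\mathrm{Bin}(N,t)<q_k\}$. Chernoff's bounds then give, for $0<\epsilon\le1$,

$$\Pr\{|NR_k-q_k|\le\epsilon q_k\ \text{ for } k=1,\dots,K\}\ \ge\ 1-2\sum_{k=1}^Ke^{-\epsilon^2q_k/4}. \tag{5}$$

Thus $4\epsilon^{-2}\ln(2K/\beta)$ seats per option guarantee, with confidence $1-\beta$, that every true demand is within a factor $1\pm\epsilon$ of its target $q_k/N$. For comparison, the uniform convergence argument of [11], which concerns market prices and arbitrary valuations, requires a supply of each good that is linear in the number of goods.

If the cutoffs are applied to a second cohort of $N$ applicants, the enrollment at option $k$ is exactly beta-binomial. Its mean is $q_kN/(N+1)$ and its variance is below $2q_k$.

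**3.3. Choice of mechanism and incentives.** An applicant with a single stable assignment receives it under every stable mechanism. It also cannot gain by misreporting its list, even if it knows all other reports. This is a result of Demange, Gale, and Sotomayor [8], and it also follows from Lemma 3(a) below. Hence (4), taken over the whole list, bounds both the probability that the choice of stable mechanism matters to $z$ and the probability that $z$ can manipulate it.

For short lists, the same proof gives a numerically better estimate. Against a Poisson sample, and for capacities of at least two, (4) can be replaced by

$$\sum_{j=1}^L\big(2\pi(q_{k_j}-1)\big)^{-1/2}. \tag{6}$$

These bounds are informative for large capacities, as in university admission. They say nothing about one-to-one markets, where Theorem 4 shows that assumptions on preferences are needed.

## 4. A numerical example

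Take $K=2$, $q=(1,1)$, and the following pool.

| Applicant | List | $f_1$ | $f_2$ |
|---|---|---|---|
| A | (1, 2) | 1 | 3 |
| B | (2, 1) | 3 | 1 |
| C | (1, 2) | 4 | 4 |
| D | (2, 1) | 2 | 2 |

For each pair of applicants, we solve (1) on that pair and apply the resulting cutoffs to all four.

| Sample | AB | AC | AD | BC | BD | CD |
|---|---|---|---|---|---|---|
| $c^*$ | (3, 3) | (4, 3) | (2, 3) | (4, 1) | (3, 2) | (4, 2) |
| Demand in the pool | (2, 1) | (1, 1) | (3, 1) | (1, 3) | (2, 2) | (1, 2) |

Every positive integer vector with sum at most four occurs exactly once. By Proposition 1 below, the same happens for any four applicants with complete lists and no ties. This is the combinatorial fact behind (2).

The choice of stable matching matters. If the lowest admitted scores of the applicant-optimal matching are used instead, the sample AB gives cutoffs $(1,1)$ and demand $(2,2)$, and the demand $(2,1)$ never occurs.

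At a realistic scale, take $N=300{,}000$, $K=200$, and $q_k=1000$. Under the assumptions of Theorem 1, the enrollment of a second cohort at each option has standard deviation below 45. In a Poisson market with these capacities and lists of length five, (6) shows that any given applicant has a unique stable assignment with probability above $0.93$, whatever the distribution of preferences.

## 5. Proofs

### 5.1. Deterministic preliminaries

Vector inequalities are componentwise, and $e_k$ is the $k$th unit vector.

To deal with vacant seats, we add *fillers*. A filler for option $k$ lists only $k$ and has a negative score. A *padded population* $Y$ consists of a finite set of applicants with no ties and, for each $k$, a sequence of fillers whose scores are distinct and tend to $-\infty$. Any $c\in\mathbb R^K$ sends only finitely many members of $Y$ to options other than $0$.

**LEMMA 1.** *Let $c,c'\in\mathbb R^K$ and $J=\{k:c_k'>c_k\}$. If $a(c',\delta)\in J$, then $a(c,\delta)\in J$.*

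*Proof.* Let $j=a(c',\delta)\in J$. Since $f_j(\delta)>c_j$, the option $i=a(c,\delta)$ is $j$ or precedes it on the list. In the second case $c_i\le f_i(\delta)<c_i'$, so $i\in J$. ∎

A member $m_k$ of $Y$ is *marginal* at option $k$ for $c$ if $a(c,m_k)=k$ and $f_k(m_k)=c_k$. There is at most one such member. Its *fallback* $b(k)$ is the next option on its list whose cutoff it clears, or $0$ if there is none.

We call $c$ *rooted in $Y$* if every option has a marginal member and iterating $b$ from any option leads to $0$. This is the familiar condition that no rotation is exposed [13]. What matters here is that it depends on the $K$ marginal members only.

Suppose that every option has a marginal member. To *nudge* a set $J$ of options is to raise each $c_k$, $k\in J$, by less than the gap to the next higher score at $k$. A nudge moves $m_k$ to $b(k)$ for each $k\in J$, and moves nobody else. Indeed, only these members lose their option. Moreover, $m_k$ is not marginal at $b(k)$, so it clears that cutoff strictly and still clears it after the nudge.

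**LEMMA 2.** *For a padded population $Y$ and a positive integer vector $q$, the set $\mathcal F=\{c\in\mathbb R^K:n(c;Y)\ge q\}$ has a greatest element $\hat c(q;Y)$. A vector $c$ equals $\hat c(q;Y)$ if and only if $n(c;Y)=q$ and $c$ is rooted in $Y$.*

*Proof.* Very negative cutoffs belong to $\mathcal F$. Raising cutoffs other than $c_k$ cannot decrease $n_k$, so $\mathcal F$ is closed under componentwise maxima. For $c\in\mathcal F$, raising each $c_k$ to the lowest score sent to $k$ changes no assignment. Fix $c^0\in\mathcal F$. Every element of $\mathcal F$ is thus dominated by an element of $\mathcal F$ that is at least $c^0$ and whose components are scores. There are finitely many of these, and their maximum is the greatest element $\hat c$.

By maximality, every option has a marginal member for $\hat c$. If $n_k(\hat c;Y)>q_k$, nudging $\{k\}$ gives a larger element of $\mathcal F$. If $b$ has a cycle, nudging the cycle preserves all counts and again gives a larger element. Hence $n(\hat c;Y)=q$ and $\hat c$ is rooted.

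Conversely, let $c$ be rooted with $n(c;Y)=q$, so that $c\le\hat c$. Suppose that $J=\{k:\hat c_k>c_k\}$ is nonempty. Since $c$ is rooted, some $k\in J$ has fallback $b(k)\notin J$. Its marginal member is sent into $J$ by $c$, but to $b(k)$ by $\hat c$. By Lemma 1, $\hat c$ then sends strictly fewer members into $J$ than $c$ does. This is impossible, because both send $\sum_{k\in J}q_k$. ∎

By its definition, $\hat c(q;Y)$ is nonincreasing in $q$.

*Relation to (1).* Let $Y$ be a padding of a finite set $Z$. Then

$$c^*(q;Z)=\max\{\hat c(q;Y),0\}. \tag{7}$$

Indeed, all nonpositive values of a cutoff have the same effect on $Z$, and no filler clears a positive cutoff. So the right-hand side is feasible for (1). Conversely, any feasible point of (1) becomes an element of $\mathcal F$ when its zero components are made very negative, so it is dominated by the right-hand side.

*Relation to stability.* A matching of $Z$ is stable if and only if it equals $a(c,\cdot)$ on $Z$ for some $c$ with $n(c;Y)=q$; compare [3]. Given such a $c$, an applicant $\delta$ who prefers $k$ to its assignment has $0<f_k(\delta)<c_k$. Option $k$ then holds $q_k$ members of $Z$, all of higher score. Conversely, given a stable matching, put the best fillers in the vacant seats and let $c_k$ be the lowest score held by $k$. By stability, $a(c,\cdot)$ reproduces the matching.

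All these vectors $c$ satisfy $c\le\hat c(q;Y)$. Hence $\hat c(q;Y)$ gives every applicant its worst stable assignment.

The exact laws all follow from the next statement.

**PROPOSITION 1.** *Let $S\subseteq Y$ be padded populations, let $x$ be a nonnegative integer vector, and let $\tilde c=\hat c(q+x;Y)$. The following are equivalent:*

(i) $n(\hat c(q;S);Y\setminus S)=x$;

(ii) *$n(\tilde c;Y\setminus S)=x$, and all marginal members for $\tilde c$ belong to $S$.*

*When they hold, $\hat c(q;S)=\tilde c$.*

*Proof.* Under (i), $\hat c(q;S)$ is rooted in $S$, hence in $Y$ with the same marginal members, and its counts in $Y$ are $q+x$. By Lemma 2 it equals $\tilde c$, which gives (ii). Under (ii), $\tilde c$ is rooted in $S$ and its counts in $S$ are $q$. By Lemma 2 it equals $\hat c(q;S)$, which gives (i). ∎

The last lemma describes the stable assignments of one applicant through the market without it. Parts (a) and (b) are the menu description of deferred acceptance due to Gonczarowski, Heffetz, and Thomas [10].

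**LEMMA 3.** *Let $S$ and $S\cup\{z\}$ be padded populations, where $z\notin S$ is an applicant. In the market $S\cup\{z\}$ with capacities $q$, the following hold.*

(a) *If $k\ne0$ is a stable assignment of $z$, then $f_k(z)\ge\hat c_k(q;S)$.*

(b) *The best stable assignment of $z$ is $a(\hat c(q;S),z)$.*

(c) *If $k\neq 0$ is a stable assignment of $z$ other than its worst, and $q_k\ge2$, then $z$ strictly prefers $k$ to $a(\hat c(q-e_k;S),z)$.*

*Proof.* For (a) and (c), choose $c$ with $n(c;S\cup\{z\})=q$ and $a(c,z)=k$. Then $n(c;S)=q-e_k$.

(a) Let $J=\{j:\hat c_j(q;S)>c_j\}$. By Lemma 1, $\sum_{j\in J}q_j\le\sum_{j\in J}n_j(c;S)$. Hence $k\notin J$, and $\hat c_k(q;S)\le c_k\le f_k(z)$.

(b) Let $j=a(\hat c(q;S),z)$. By (a), no stable assignment is better than $j$. If $j=0$, nothing more is needed. Otherwise the counts of $\hat c(q;S)$ in $S\cup\{z\}$ are $q+e_j$. Nudge the options on the path $j,b(j),b(b(j)),\dots$ to $0$. The counts become $q$, and $z$ stays at $j$ because it is not marginal. So $j$ is a stable assignment.

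(c) Let $c'=\hat c(q-e_k;S)$. Since $c'\ge c$, the outcome $a(c',z)$ is no better than $k$. If it were $k$, then $c'$ would be rooted in $S\cup\{z\}$ with counts $q$. Lemma 2 would give $c'=\hat c(q;S\cup\{z\})$, and $k$ would be the worst stable assignment of $z$. ∎

### 5.2. Proof of Theorem 1

Fix nonnegative integers $x_0,\dots,x_K$. Put $x=(x_1,\dots,x_K)$, and draw $M=N+\sum_{k=0}^Kx_k$ i.i.d. scenarios. Consider the partitions of these scenarios into sets $S,T_0,\dots,T_K$ of sizes $N,x_0,\dots,x_K$. Call a partition *good* if $c^*(q;S)$ sends all of $T_k$ to $k$, for every $k$. By independence, each of the $M!/(N!\prod_kx_k!)$ partitions is good with probability $\mathbb E\prod_kR_k^{x_k}$.

We count the good partitions on the almost sure event that there are no ties. Pad the $M$ scenarios to obtain $Y$, pad each $S$ with the same fillers, and let $\tilde c=\hat c(q+x;Y)$.

No filler is admitted by $\tilde c$. Otherwise some cutoff would be negative, and all $M$ scenarios would be admitted as well, because lists are complete. This would require more than $M\ge|q|+|x|$ seats. Hence $\tilde c$ sends $q_k+x_k$ scenarios to each option $k\ge1$, one of which is marginal. It sends the remaining $q_0-1+x_0$ scenarios to $0$.

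By Proposition 1, a partition is good exactly when each $T_k$ consists of nonmarginal scenarios that $\tilde c$ sends to $k$. The number of good partitions is therefore $\prod_{k=0}^K\binom{q_k-1+x_k}{x_k}$, whatever the sample. Taking expectations,

$$\mathbb E\prod_{k=0}^KR_k^{x_k}=\frac{N!}{M!}\prod_{k=0}^K\frac{(q_k-1+x_k)!}{(q_k-1)!}. \tag{8}$$

Since $\sum_{k=0}^Kq_k=N+1$, these are the moments of $\mathrm{Dir}(q_0,\dots,q_K)$. A distribution on a compact set is determined by its moments. ∎

**5.2.1. Proof of Corollary 1.** By Assumption 1, $R(\cdot)$ is continuous. Its range, and the set of points with at least two preimages, are therefore countable unions of compact sets. By Theorem 1, the range has full Dirichlet measure.

If $R_k(c)<R_k(c')$ for all $k\ge1$, Lemma 1 forces $c'\le c$. Consider a line $w+t(1,\dots,1)$, $t\in\mathbb R$. To each $t$ with two preimages, attach a coordinate in which they differ and the open interval between their values. By the preceding observation, intervals attached to the same coordinate and to different values of $t$ are disjoint. There are thus only countably many such $t$.

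By Fubini's theorem, almost every $w$ has at most one preimage. The inverse is Borel on the set of points with exactly one, since $R(\cdot)$ maps compact sets to compact sets. Hence $c^*=R^{-1}(R(c^*))$ almost surely, and Theorem 1 gives its law. The last claim follows from Lemma 3(b) and (7). ∎

**5.2.2. Proof of Corollary 3.** Repeat the count above. A good partition must now also satisfy the following condition: at the design computed from $S$, no member of any $T_k$ costs more than the $(d+1)$th largest cost in $S$.

For such a partition, the design computed from $S$ also solves the min-max problem with all $M$ scenarios. It therefore equals the solution $\tilde x$ of that problem, and $S$ contains the $d+1$ costliest scenarios at $\tilde x$.

Conversely, suppose that $S$ contains these $d+1$ scenarios. All omitted costs are then strictly below the maximum at $\tilde x$. So $\tilde x$ is a local minimizer for $S$, and by convexity and uniqueness it is the design computed from $S$. The additional condition then holds.

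It remains to count among the other $M-d-1$ scenarios, with lists and scores evaluated at $\tilde x$. This gives (8) for the $R_k'$, with $q_0=N-d-|q|$. These are the moments of the stated law, because $V=1-\sum_kR_k'$ and the parameters sum to $N+1$. ∎

### 5.3. Proof of Theorem 2

Let $Y$ be any padding of $Z$, and make the fillers absent independently with probability $\eta$ too. Almost surely, the remaining members form a padding $\bar S$ of $S$. Define $X=n(\hat c(q;\bar S);Y\setminus\bar S)$.

Fix $x$. The vector $\tilde c=\hat c(q+x;Y)$ is not random. By Proposition 1, $X=x$ exactly when, for each $k$, the marginal member for $\tilde c$ at $k$ is present and exactly $x_k$ of the other $q_k+x_k-1$ members sent to $k$ are absent. Events of this form are familiar from Clarkson and Shor [7]. The $K$ conditions concern disjoint sets of members, so

$$\Pr\{X=x\}=\prod_{k=1}^K\theta\binom{q_k+x_k-1}{x_k}\theta^{q_k-1}\eta^{x_k}=\prod_{k=1}^K\pi_{q_k}(x_k).$$

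Proposition 1 also gives

$$\hat c(q;\bar S)=\hat c(q+X;Y), \tag{9}$$

and (3) follows from (7). If option $k$ is full, its cutoff is positive, so no filler contributes to $X_k$. ∎

**5.3.1. Proof of Corollary 2.** Pad the sample with fillers whose scores form, for each option, an independent unit-rate Poisson process on $(-\infty,0)$. Call the result $\bar S$, let $\bar S'$ be an independent copy, and write $\hat c=\hat c(q;\bar S)$.

Given $Y=\bar S\cup\bar S'$, each member of $Y$ belongs to $\bar S$ independently with probability $1/2$. By the proof above, the counts $X_k=n_k(\hat c;\bar S')$ are independent with laws $\pi_{q_k}$ for $\eta=1/2$. Given $\bar S$, they are independent Poisson variables with means

$$G_k=\lambda R_k+\max\{-\hat c_k,0\}.$$

Hence, for $t\in[0,1]^K$,

$$\mathbb E\prod_ke^{-t_kG_k}=\mathbb E\prod_k(1-t_k)^{X_k}=\prod_k(1+t_k)^{-q_k}.$$

This identifies the $G_k$ as independent Gamma variables. If $k$ is full, then $\hat c_k>0$ and $G_k=\lambda R_k$. ∎

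### 5.4. Proof of Theorem 3

Number the options so that $k_j=j$, and let $\sigma=\sum_{k=1}^L1/(\eta q_k)$. We may assume $\sigma\le1/9$, since otherwise (4) exceeds one. Then $q_k\ge\eta q_k\ge9$ for $k\le L$.

Pad $Z\setminus\{z\}$ to obtain $Y$, and let $\bar S$ be its present members, as in section 5.3. Let $r(c)$ be the position of $a(c,z)$ on the list of $z$, with $r(c)=\infty$ if $a(c,z)=0$. Let $E_k$ be the event that $k$ is a stable assignment of $z$ other than its worst. It suffices to show that $\sum_{k\le L}\Pr(E_k)\le3\sqrt\sigma$.

*Reduction to the loss of one seat.* By Lemma 3(a) and (c), on $E_k$ we have

$$r(\hat c(q;\bar S))\le k<r(\hat c(q-e_k;\bar S)).$$

Moreover, $r(\hat c(q;\bar S))\le r(\hat c(q-e_k;\bar S))$ always holds, because $\hat c$ is nonincreasing in the capacities. Therefore

$$\Pr(E_k)\le\Pr\{r(\hat c(q;\bar S))\le k\}-\Pr\{r(\hat c(q-e_k;\bar S))\le k\}. \tag{10}$$

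*Change of measure.* Let $X_j\sim\pi_{q_j}$ be independent, and put $\rho=r(\hat c(q+X;Y))$. By (9), the first probability on the right of (10) is $\Pr\{\rho\le k\}$.

Apply (9) also to the capacities $q-e_k$. The enlarged capacity of option $k$ then equals $q_k+x$ with probability $\pi_{q_k-1}(x+1)$, for $x\ge-1$. For $s\ge2$ and $x\ge0$,

$$\pi_{s-1}(x+1)=\frac{(s-1)\eta}{\theta(x+1)}\,\pi_s(x). \tag{11}$$

Dropping the contribution of $x=-1$, the second probability in (10) is at least $\mathbb E[\ell_k\mathbb 1\{\rho\le k\}]$, where

$$\ell_k=\frac{(q_k-1)\eta}{\theta(X_k+1)},\qquad \mathbb E\,\ell_k=1-\theta^{q_k-1}.$$

The variables $\xi_k=\mathbb E\,\ell_k-\ell_k$ are independent and centered. Summing (10) over $k$, with empty sums equal to zero, gives

$$\sum_{k=1}^L\Pr(E_k)\le\mathbb E\sum_{\rho\le k\le L}(1-\ell_k)\le\sum_{k=1}^L\theta^{q_k-1}+\mathbb E\max_{1\le j\le L+1}\sum_{k=j}^L\xi_k. \tag{12}$$

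The right-hand side no longer depends on the pool.

*The maximum.* Let $U_0=0$ and $U_k=\max\{U_{k-1}+\xi_k,0\}$. This is Lindley's recursion, and the maximum in (12) equals $U_L$. By independence, $\mathbb EU_k^2\le\mathbb EU_{k-1}^2+\mathbb E\xi_k^2$. Hence $\mathbb EU_L\le(\sum_k\mathbb E\xi_k^2)^{1/2}$.

*The variances.* Write $s=q_k$. For $y\ge1$,

$$\frac1y\le\frac1{y+1}+\frac3{(y+1)(y+2)}.$$

Applying (11) once to the first term and twice to the second gives

$$\mathbb E\,\ell_k^2=\frac{(s-1)\eta}{\theta}\sum_{y\ge1}\frac{\pi_{s-1}(y)}y\le\frac{s-1}{s-2}+\frac{3\theta(s-1)}{\eta(s-2)(s-3)}.$$

Since $\theta+\eta=1$ and $s\ge9$,

$$\mathbb E\,\ell_k^2-1\le\frac{3(s-1)}{\eta(s-2)(s-3)}\le\frac{36}{7\eta s}.$$

Also $\theta^{s-1}\le e^{1-\eta s}\le0.01/(\eta s)$, because $\eta s\ge9$. Thus

$$\mathbb E\xi_k^2\le\mathbb E(\ell_k-1)^2=\mathbb E\,\ell_k^2-1+2\theta^{s-1}\le\frac6{\eta s}.$$

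The right-hand side of (12) is therefore at most $0.01\sigma+\sqrt{6\sigma}\le3\sqrt\sigma$.

*Poisson samples.* A Poisson sample with mean $\lambda$ is obtained from one with mean $\lambda/\theta$ by independent absences with probability $\eta$. Condition on the larger sample, apply the bound, and let $\theta\to0$. ∎

**5.4.1. Proof of (6).** Inequality (10) requires only $q_k\ge2$. By (9), its right-hand side is the difference of two expectations of the same nondecreasing $[0,1]$-valued function of the enlarged capacity of $k$. It is thus at most the largest difference between the two distribution functions of that capacity. These are the distribution functions of the times of the $q_k$th and $(q_k-1)$th successes in trials with success probability $\theta$. With $j=q_k-1$, their largest difference is

$$\max_m\Pr\{\mathrm{Bin}(m,\theta)=j\}\le\max_m\frac{(m\theta)^j}{j!}e^{-\theta(m-j)}\le\frac{e^{\theta j}}{\sqrt{2\pi j}}.$$

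Let $\theta\to0$ as above, and sum over $k\le L$. ∎

### 5.5. Proof of Theorem 4

Let $\gamma>0$ be a sufficiently small absolute constant.

Suppose first that $\bar q<2/\gamma$. Take two options, $\bar q$ applicants with list $(1,2)$, and $\bar q$ with list $(2,1)$. Let each option give its highest scores to those who rank it second. With probability at least $4^{-2/\gamma}$ everyone is present. Giving everyone the first choice is then stable, and so is giving everyone the second. This settles the case.

Otherwise, replacing $L$ by $\min\{L,\lfloor\gamma\bar q\rfloor\}$ changes the claimed bound by at most a constant factor. So assume $2\le L\le\gamma\bar q$, and put $s=\sqrt{L\bar q}$. The choice of $\gamma$ makes $s$ as large, and $s/\bar q$ as small, as needed below. Define

$$h=\lceil16s/L\rceil,\qquad w=2\bar q-h,\qquad M=Lw,\qquad F=2Lh,\qquad g=\lfloor M/(4F)\rfloor.$$

Then $16s\le Lh\le17s$, $s^2\le M\le2s^2$, and $s/200\le g-1\le s/64$.

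*The market.* In this proof the options are indexed by the integers modulo $L$. The scores are nonnegative, and adding one to all scores and cutoffs makes them positive. There are two kinds of applicants.

- There are $M$ *regular* applicants, indexed by the integers modulo $M$. Applicant $i$ has score $(i-kw)\bmod M$ at option $k$. It lists all $L$ options, in increasing order of its score.
- There are $F$ *local* applicants, who list only option $L$. Their scores are $\lceil M/8\rceil+jg-\frac12$, for $j=1,\dots,F$.

There are no ties, and $|Z|=M+F\le3L\bar q$.

*Cutoffs and arcs.* Take integer cutoffs $c_k\in[0,M-w]$, extended periodically in $k$. Suppose that $u_k=kw+c_k$ is nondecreasing in $k$. We claim that the regular applicants in the arc $[u_k,u_{k+1})$, read modulo $M$, are sent to option $k$.

Indeed, an integer $u$ in this arc satisfies $c_k\le u-kw<M$. Its score at $k$ is therefore $u-kw$, which clears the cutoff. The options it prefers are those $k+j$, $j\ge1$, with $u-(k+j)w\ge0$. Its score at such an option is $u-(k+j)w<c_{k+j}$, because $u<u_{k+j}$. This proves the claim.

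*A likely event.* With probability at least $1/2$, the following three conditions hold.

1. For every $j\le M$, the number of present regular applicants in $[0,j)$ is within $2s$ of $j/2$.
2. At least $12s$ local applicants are present.
3. Every arc of length $g-1$ contains at least $(g-1)/4$ present regular applicants.

By Kolmogorov's inequality, the first fails with probability at most $(M/4)/(4s^2)\le1/8$. By Hoeffding's inequality, the other two fail with probabilities at most $e^{-16s/17}$ and $Me^{-(g-1)/8}$, which are small for large $s$.

We work on this event. By condition 1, the number present in any arc of length at most $M$ is within $6s$ of half its length.

*Two stable matchings.* Let $v$ be $L\bar q$ minus the number of present regular applicants. Since $L\bar q-M/2=Lh/2$, we have $6s\le v\le11s<\bar q/2$. Let $y$ be the $v$th highest score among the present local applicants. Take either

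$$c_L=y-g+\tfrac12\qquad\text{or}\qquad c_L=y-\tfrac12.$$

In both cases exactly $v$ present local applicants clear $c_L$, and $M/8\le c_L\le3M/8+1$.

Put $u_0=c_L$ and $u_L=M+c_L$. For $1\le k<L$, let $u_k$ be the largest integer such that $[u_k,u_L)$ contains $(L-k)\bar q$ present regular applicants, and set $c_k=u_k-kw$. Since $v<\bar q$, we have $u_0<u_1<\dots<u_L$.

The length $u_L-u_k$ is within $12s$ of $2(L-k)\bar q$. Hence $|c_k-c_L|\le Lh+12s\le29s$. For large $s$, all cutoffs therefore lie in $[0,M/2]\subseteq[0,M-w]$, and the claim applies.

Each option $k<L$ receives $\bar q$ regular applicants. Option $L$ receives the $\bar q-v$ regular applicants in $[u_0,u_1)$, together with $v$ local ones. All options are exactly full, so both choices of $c_L$ give stable matchings.

*Comparison.* Passing from the first choice to the second moves every endpoint $u_k$ past the same number $t$ of present regular applicants. By condition 3,

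$$s/800\le t\le g-1<\bar q-v.$$

The first $t$ present applicants of each of the $L$ arcs thus change option. The expected number of applicants with more than one stable assignment is at least

$$\frac12\cdot\frac{Ls}{800}\ \ge\ \frac{|Z|}{4800}\sqrt{L/\bar q}.\qquad∎$$

## 6. Summary and conclusions

Once the seat counts are right, the optimality of stable cutoffs is certified by one marginal applicant per option. Every other admitted applicant matters only through the seat it occupies. Randomness in who applies can therefore be traded, exactly, for randomness in the capacities.

For i.i.d. applicants with complete lists and atomless scores, at least as many as the seats, this extends the Dirichlet law of order statistics and of min-max optimization to stable matching. For an arbitrary pool without ties, it shows that independent absences at a fixed rate make the core small whenever capacities are large compared with the length of the lists. At absence rate $1/2$, the resulting bound is sharp up to a constant factor.

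The proofs use that each applicant takes one seat and that each option ranks applicants by one score. Markets with couples or other complementarities are not covered.

## REFERENCES

[1] N. Arnosti, *A continuum model of stable matching with finite capacities*, arXiv:2205.12881, 2022.

[2] I. Ashlagi, Y. Kanoria, and J. D. Leshno, *Unbalanced random matching markets: The stark effect of competition*, J. Political Econ., 125 (2017), pp. 69–98.

[3] E. M. Azevedo and J. D. Leshno, *A supply and demand framework for two-sided matching markets*, J. Political Econ., 124 (2016), pp. 1235–1268.

[4] G. C. Calafiore, *Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification*, arXiv:2609.01355, 2026.

[5] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim., 19 (2008), pp. 1211–1230.

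[6] A. Carè, S. Garatti, and M. C. Campi, *Scenario min-max optimization and the risk of empirical costs*, SIAM J. Optim., 25 (2015), pp. 2061–2080.

[7] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom., 4 (1989), pp. 387–421.

[8] G. Demange, D. Gale, and M. Sotomayor, *A further note on the stable matching problem*, Discrete Appl. Math., 16 (1987), pp. 217–222.

[9] D. Gale and L. S. Shapley, *College admissions and the stability of marriage*, Amer. Math. Monthly, 69 (1962), pp. 9–15.

[10] Y. A. Gonczarowski, O. Heffetz, and C. Thomas, *Strategyproofness-exposing mechanism descriptions*, in Proceedings of the 24th ACM Conference on Economics and Computation, 2023.

[11] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra, *Do prices coordinate markets?*, in Proceedings of the 48th ACM Symposium on Theory of Computing, 2016.

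[12] N. Immorlica and M. Mahdian, *Marriage, honesty, and stability*, in Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms, 2005, pp. 53–62.

[13] R. W. Irving and P. Leather, *The complexity of counting stable marriages*, SIAM J. Comput., 15 (1986), pp. 655–667.

[14] F. Kojima and P. A. Pathak, *Incentives and stability in large two-sided matching markets*, Amer. Econ. Rev., 99 (2009), pp. 608–627.

[15] G. Loho and B. Smith, *Matching fields and lattice points of simplices*, Adv. Math., 370 (2020), 107232.

[16] G. Mordant, *A central limit theorem for the random assignment problem*, arXiv:2608.05123, 2026.

[17] D. Paccagnan and M. C. Campi, *The scenario approach meets uncertain game theory and variational inequalities*, in Proceedings of the 58th IEEE Conference on Decision and Control, 2019.

[18] B. Pittel, *The average number of stable matchings*, SIAM J. Discrete Math., 2 (1989), pp. 530–549.

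[19] R. Rheingans-Yoo, *Large random matching markets with localized preference structures can exhibit large cores*, Games Econom. Behav., 144 (2024), pp. 71–83.

[20] A. E. Roth and E. Peranson, *The redesign of the matching market for American physicians: Some engineering aspects of economic design*, Amer. Econ. Rev., 89 (1999), pp. 748–780.

[21] J. W. Tukey, *Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: The continuous case*, Ann. Math. Statist., 18 (1947), pp. 529–539.

[22] S. S. Wilks, *Determination of sample sizes for setting tolerance limits*, Ann. Math. Statist., 12 (1941), pp. 91–96.

[23] Y. Xu, *Random matching between distinct distributions in two dimensions*, arXiv:2610.40509, 2026.
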